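# Inverse optimization for the recovery of constraint matrices from noisy decisions with unknown objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing inverse optimization models for left-hand-side constraint coefficients either fit the data without identifying the true coefficients or require a nonconvex search. We show that the true coefficients can be recovered in polynomial time from noisy decisions, without knowing the objective functions or the active constraints. We require independent random variation in the right-hand sides and a known noise covariance. Each row is then the unique local minimizer of the expectation of an explicit cubic loss, and one convex problem estimates it. For $N$ observations of a convex forward problem in $n$ variables, the error is of order $\sqrt{n/N}$ up to a logarithm, which is optimal. When all right-hand sides of a linear optimization problem are perturbed, no identifiability assumption is needed: every row that is active with non-negligible probability is recovered, whatever the cost vectors are. We also obtain exact recovery from noiseless data, and we recover interval, cardinality constrained and ellipsoidal uncertainty sets.

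**Keywords:** inverse optimization, linear programming, robust optimization, parameter estimation

## 1. Introduction

Inverse optimization (IO) infers the parameters of a *forward problem* from decisions that solve it. When the feasible set is known and the objective is not, convex IO models are available for one observation and for many (Ahuja and Orlin, 2001; Mohajerin Esfahani et al., 2018). Chan et al. (2025) survey the area.

Unknown constraint coefficients are harder, because the optimality conditions multiply them by unknown dual variables. Chan and Kaw (2020) showed that, for a single observation, a matrix with $m$ rows and minimum duality gap can nevertheless be found from $m$ convex problems. They obtained similar results for two robust forward problems. One observation cannot determine a matrix, however, and they left open the tractability of models with multiple noisy observations or nonlinear forward problems.

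Other work gives either a statistical guarantee or a practical fitting method. Aswani et al. (2018) give a consistent estimator under an identifiability assumption, but their formulation is NP-hard and their general algorithm enumerates a grid of parameters. Ghobadi and Mahmoudzadeh (2021) efficiently construct a region consistent with feasible observations and a known cost vector, which need not be the true region. Tan et al. (2020) use local nonlinear optimization. Ren et al. (2025) assume known objectives and use block coordinate descent, with exact reformulations for restricted classes of regions. Jabbari et al. (2016) bound prediction mistakes on noiseless data, and Birge et al. (2017) use observed dual information. To our knowledge, no polynomial-time method has been shown to recover a general constraint matrix from noisy primal decisions.

In this paper, we give such a method. The difficulty is that a row is determined by the observations at which it is active. These may be a small minority, and noise hides which ones they are. We show that they never have to be identified if the right-hand side has a random component. Adding a weighted *cube* of the residual to the least squares loss cancels, in expectation, the first- and second-order contributions of all slack observations. The result is the least squares loss of the active observations plus a homogeneous cubic. Minimizing it over the region where it is convex recovers the row.

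The argument draws on known tools. The weights come from integration by parts (Stein, 1981; Stoker, 1986). Recovering the moments of an unobserved subpopulation that responds to an instrument is an idea from econometrics (Imbens and Rubin, 1997; Abadie, 2003). The noise correction is standard for errors in variables (Stefanski, 1989). Ahmadi and Zhang (2022) showed that local minimizers of cubic polynomials can be found by semidefinite programming, and studied minimization over the region where the Hessian is positive semidefinite. Our contribution is the identity that gives constraint recovery this form (Lemma 2) and the recovery theorems that follow.

### 1.1. Motivating applications

Our assumptions describe two kinds of data. The first is observational. A producer faces requirements that equal a published forecast plus a forecast error, and the error is unrelated to the producer's private costs. An outsider who meters output imprecisely wants the technology coefficients.

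The second is experimental. An analyst can randomly adjust the limits given to a proprietary planning system, such as the dose limits of a robust treatment planner. The system's objective changes from case to case, and the analyst wants the constraints and uncertainty sets that it uses.

### 1.2. Organization of paper and overview of main results

Table 1 lists the results. Theorems 1 and 2 are the main ones. Proofs omitted from the body are in Appendix A. Appendix B shows that neither the independence assumption nor information about the noise covariance can simply be dropped.

| Setting | Result | Problems solved per row | Guarantee |
|---|---|---|---|
| Linear row in any convex problem | Theorem 1 | 1 convex | Error $\tilde O(\sqrt{n/N})$ |
| Whole linear problem, no rank condition | Theorem 2 | 1 convex | Polynomial time and sample size |
| Unknown right-hand-side distribution | Theorem 3 | 1 convex | Error $\tilde O(\sqrt{n/N})$ |
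| Unknown noise level, known signs | Proposition 1 | Grid of convex | Error $\tilde O(\sqrt{n/N})$ |
| Noiseless decisions | Theorem 4 | 1 convex, 1 linear | Exact with $N=\tilde O(n)$ |
| Interval or cardinality constrained uncertainty | Theorem 5 | As in Theorems 1, 3, 4 | As in Theorems 1, 3, 4 |
| Ellipsoidal uncertainty | Theorem 6 | 1 convex | Error $\mathrm{poly}(n)/\sqrt N$ |

**Table 1.** Summary of results. The tilde hides logarithms. Polynomial factors in the scale and conditioning parameters are omitted.

### 1.3. Notation

Norms are Euclidean for vectors and spectral for matrices. The letter $q$ denotes a unit vector, and $C$ an absolute constant that may change from line to line. Observations arrive in rounds $k=1,\dots,N$. The *past* consists of all variables of earlier rounds, and $\mathbb E_k,\mathbb P_k$ condition on it. A variable $Z$ is *$\kappa$-sub-Gaussian* if $(\mathbb E|Z|^\nu)^{1/\nu}\le\kappa\sqrt\nu$ for all $\nu\ge1$. For a failure probability $\delta\in(0,1)$, let $L=\log(8N/\delta)$. All quantities are assumed measurable.

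## 2. Nominal linear optimization

We treat one unknown row $a^*\in\mathbb R^n$ at a time. In round $k$, the decision maker solves

$$
\underset{x}{\text{minimize}}\ \ f_k(x)\qquad\text{subject to}\qquad a^{*\top}x\ge b_k,\quad x\in X_k. \tag{1}
$$

Neither $f_k$ nor $X_k$ is observed. In linear optimization, $f_k(x)=c_k^\top x$ and $X_k$ is defined by the remaining rows.

**Assumption 1.** We observe $\mu_k$ and $\xi_k$, where $b_k=\mu_k+\xi_k$. The variable $\xi_k$ has a known density on an interval $J$. It is independent of the *state*, meaning the past together with $(f_k,X_k,\mu_k)$.

The state may be chosen adversarially and adaptively. If the right-hand sides have a known joint normal distribution independent of everything else, we can take $\mu_k$ to be the conditional mean given the other right-hand sides. An unknown intercept is covered by adding a coordinate of $x$ that $X_k$ fixes at one.

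We fix weight functions $u$ and $v\ge0$ such that

$$
\mathbb E[u(\xi)\psi(\xi)]=\mathbb E[v(\xi)\psi'(\xi)] \tag{2}
$$

for all continuous piecewise polynomials $\psi$. Integration by parts gives the following choices.

- For $\xi\sim N(0,h^2)$, take $u=\xi/h^2$ and $v=1$.
- For $\xi$ uniform on $[-h,h]$, take $u=3\xi/h^2$ and $v=\frac32(1-\xi^2/h^2)$.
- For any density $\pi$ positive on $J$, take $u=-\zeta'/\pi$ and $v=\zeta/\pi$, where $\zeta\ge0$ is a smooth bump function supported inside $J$.

Write $u_k=u(\xi_k)$ and $v_k=v(\xi_k)$.

**Assumption 2.** The function $f_k$ and the set $X_k$ are convex. For each $b\in\mu_k+J$, problem (1) has a lexicographically smallest optimal solution $x_k(b)$. The decision is $x_k=x_k(b_k)$.

The tie-breaking rule is irrelevant when optimal solutions are unique. Let $s_k=a^{*\top}x_k-b_k$ be the surplus, and let $\chi_k$ be the indicator that $s_k=0$.

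**Assumption 3.** We observe $\hat x_k=x_k+\varepsilon_k$. Given the state and $\xi_k$, the noise $\varepsilon_k$ has mean zero, a known covariance $\Sigma_k$, and third moments that do not depend on $\xi_k$.

**Assumption 4.** There is $\kappa\ge1$ such that, for every $q$, the variables $u_k,v_k,s_k,q^\top x_k$ are $\kappa$-sub-Gaussian given the past. The variables $q^\top\varepsilon_k,a^{*\top}\varepsilon_k$ are $\kappa$-sub-Gaussian given the state and $\xi_k$.

**Assumption 5.** For some $\lambda\in(0,1]$, almost surely
$$G:=\frac1N\sum_{k}\mathbb E_k[v_k\chi_k\,x_kx_k^\top]\succeq\lambda I.$$

This is the rank condition that weighted least squares would need if the active observations were labeled. Theorem 2 gives a setting in which it is automatic.

### 2.1. Inverse optimization models

For a candidate row $a$, let $r_k(a)=a^\top\hat x_k-b_k$ and define

$$
\ell_k(a)=v_k\Big(r_k(a)^2-a^\top\Sigma_ka\Big)+u_k\Big(\tfrac13r_k(a)^3-r_k(a)\,a^\top\Sigma_ka\Big),\qquad F=\frac1N\sum_k\ell_k. \tag{3}
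$$

Let $\Omega\ni a^*$ be a closed convex set of side constraints, possibly $\mathbb R^n$. Our cubic loss (CL) model is

$$
\text{NLO-CL:}\qquad \underset{a}{\text{minimize}}\ \ F(a)\qquad\text{subject to}\qquad\nabla^2F(a)\succeq0,\quad a\in\Omega. \tag{4}
$$

Because $F$ is cubic, the first constraint is a linear matrix inequality. The feasible set is therefore convex, and $F$ is convex on it.

The analysis begins with the response of the decision to the right-hand side. We state it for concave constraints, for later use.

**Lemma 1.** *Replace $a^{*\top}x$ in (1) by any finite concave function $w(x)$, fix the state, and let Assumption 2 hold. Either the constraint is active at $x_k(b)$ for all $b$, in which case we set $\tau=-\infty$, or there is a point $x^\circ$ such that, with $\tau=w(x^\circ)$,*
$$x_k(b)=x^\circ\ \text{ for } b\le\tau,\qquad w(x_k(b))=b\ \text{ for } b\ge\tau .$$

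**Proof.** Order $X_k$ first by the value of $f_k$ and then lexicographically. Suppose that the constraint is slack at $x_k(\beta)$. If some $y\in X_k$ preceded $x_k(\beta)$, then by convexity so would every point of the segment $(x_k(\beta),y]$. Points of this segment near $x_k(\beta)$ are feasible for $\beta$, a contradiction.

Hence every slack solution equals the first point $x^\circ$ of $X_k$. This point is the solution for $b\le\tau$. It is infeasible for $b>\tau$, so the constraint cannot be slack there. ∎

**Lemma 2.** *Under Assumptions 1–4, for every $d\in\mathbb R^n$,*

$$
\mathbb E_k\,\ell_k(a^*+d)=\mathbb E_k\big[v_k\chi_k(d^\top x_k)^2\big]+\tfrac13\,\mathbb E_k\big[u_k(d^\top x_k)^3\big]. \tag{5}
$$

*In particular, $\mathbb E_k\nabla\ell_k(a^*)=0$ and $\mathbb E_k\nabla^2\ell_k(a^*)=2\,\mathbb E_k[v_k\chi_kx_kx_k^\top]$.*

**Proof.** Fix the state, drop the index $k$, and let $a=a^*+d$. Then $r(a)=s+d^\top x+a^\top\varepsilon$. Averaging (3) over the noise gives

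$$v\,(s+d^\top x)^2+\tfrac13u\,(s+d^\top x)^3+\tfrac13u\,\mathbb E(a^\top\varepsilon)^3 .$$

The last term has mean zero, because the third moment does not depend on $\xi$ and $\mathbb Eu=0$ by (2).

With $\tau$ and $x^\circ$ from Lemma 1, define

$$\psi(\xi)=\tfrac13\Big[\big((\tau-\mu-\xi)_++d^\top x^\circ\big)^3-(d^\top x^\circ)^3\Big],$$

and let $\psi=0$ if $\tau=-\infty$. This is a continuous piecewise polynomial. For $b<\tau$ we have $x=x^\circ$, $s=\tau-b$ and $\psi'=-(s+d^\top x)^2$. For $b\ge\tau$ we have $s=\psi=\psi'=0$, using right derivatives. In both cases,

$$
v\,(s+d^\top x)^2+\tfrac13u\,(s+d^\top x)^3=v\chi\,(d^\top x)^2+\tfrac13u\,(d^\top x)^3+(u\psi-v\psi'). \tag{6}
$$

The final term has mean zero by (2), which proves (5). Comparing coefficients of $d$ gives the derivatives. ∎

The next lemma says that the sample loss needs to be accurate only at the single point $a^*$.

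**Lemma 3.** *Let $F$ be a polynomial of degree at most three with $\nabla^2F(a^*)\succeq\lambda I$. Then (4) has an optimal solution, and every feasible $a$ within $\eta$ of the optimal value satisfies*
$$\|a-a^*\|\le 3\|\nabla F(a^*)\|/\lambda+\sqrt{3\eta/\lambda}.$$

**Proof.** Let $d=a-a^*$. The third-order Taylor term equals $\frac16d^\top(\nabla^2F(a)-\nabla^2F(a^*))d$, so

$$F(a)-F(a^*)=\nabla F(a^*)^\top d+\tfrac13d^\top\nabla^2F(a^*)d+\tfrac16d^\top\nabla^2F(a)d .$$

For feasible $a$, the right side is at least $\frac\lambda3\|d\|^2-\|\nabla F(a^*)\|\,\|d\|$. Thus $F$ is coercive on the closed feasible set and attains its minimum. Since $a^*$ is feasible, the left side is at most $\eta$. Solving the quadratic inequality gives the bound. ∎

**Theorem 1.** *Let Assumptions 1–5 hold and $N\ge C\kappa^8nL^5/\lambda^2$. With probability at least $1-\delta$, NLO-CL has an optimal solution, and every optimal solution $\hat a$ satisfies*

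$$\|\hat a-a^*\|\le\frac{C\kappa^4}{\lambda}\sqrt{\frac{nL}{N}} .$$

**Remark 1.** The estimate can be computed in polynomial time. Suppose $\|a^*\|\le R$, and let $\Omega$ be the ball of radius $R+1$. On the event in the proof, the feasible set contains a ball around $a^*$ of radius $\min\{1,\lambda/T\}$, where $T$ is the Lipschitz constant of the affine map $\nabla^2F$. An eigenvector for a negative eigenvalue separates a point that violates the matrix inequality, and $\nabla F$ gives a cut at a feasible point. The ellipsoid method (Grötschel et al., 1988) therefore finds an $\eta$-optimal feasible point in time polynomial in $n$, $N$ and the logarithms of $R$, $1/\lambda$, $1/\eta$ and the magnitude of the data.

**Proof.** Drop the index $k$ and write $r=r(a^*)=s+a^{*\top}\varepsilon$. Differentiating (3) gives

$$
\begin{aligned}
\nabla\ell(a^*)&=2v\,(r\hat x-\Sigma a^*)+u\big((r^2-a^{*\top}\Sigma a^*)\hat x-2r\Sigma a^*\big),\\
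\nabla^2\ell(a^*)&=2(v+ur)(\hat x\hat x^\top-\Sigma)-2u\big(\hat x(\Sigma a^*)^\top+\Sigma a^*\hat x^\top\big).
\end{aligned}
$$

By Assumption 4, each of $\|\Sigma\|$, $\|\Sigma a^*\|$ and $a^{*\top}\Sigma a^*$ is at most $2\kappa^2$. Write $|\cdot|_\nu$ for the $L^\nu$ norm given the past. For $\nu\ge2$, Minkowski's inequality gives $\big|\|\hat x\|\big|_\nu\le2\kappa\sqrt{n\nu}$. Every term above has at most four factors, so Hölder's inequality gives

$$
\big|\|\nabla\ell(a^*)\|\big|_\nu+\big|\|\nabla^2\ell(a^*)q\|\big|_\nu\le C\kappa^4\sqrt n\,\nu^2,\qquad\big|\|\nabla^2\ell(a^*)\|\big|_\nu\le C\kappa^4n\nu^2 .
$$

We apply Lemma 4 of Appendix A to $Z_k=\nabla^2\ell_k(a^*)$ and to

$$Z_k=\begin{pmatrix}0&\nabla\ell_k(a^*)^\top\\ \nabla\ell_k(a^*)&0\end{pmatrix}.$$

In both cases, $\nu=2$ allows $V=C\kappa^8n$, and Markov's inequality with $\nu=L$ allows $B=C\kappa^4nL^2$. Since $N\ge nL^5$, we have $nL^3/N\le\sqrt{nL/N}$. The two failure probabilities sum to at most $8Ne^{-L}=\delta$. Outside these events, Lemma 2 gives

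$$
\|\nabla F(a^*)\|+\|\nabla^2F(a^*)-2G\|\le C\kappa^4\sqrt{nL/N}. \tag{7}
$$

The lower bound on $N$ makes the right side at most $\lambda$. Hence $\nabla^2F(a^*)\succeq\lambda I$, and Lemma 3 completes the proof. ∎

Theorem 1 rests on a form of complementary slackness: when the right-hand side moves, either the decision stays still or the surplus stays zero. Identity (6) turns the contribution of the stationary decisions into a term with mean zero. The moving decisions enter only through a positive definite quadratic and a cubic. This is why we need no bound on the sensitivity of the solution or on the number of basis changes. The row $a^*$ is a strict local minimizer of the expected loss, and a cubic with a strict local minimizer has no other local minimizer (Ahmadi and Zhang, 2022, Section 3.1).

The dependence on $n$ and $N$ is optimal up to the logarithm. Let $a^*=(\theta,1)$ with $\|\theta\|\le1$, let $f_k(x)=x_n$, and let $X_k$ fix the first $n-1$ coordinates at a standard normal vector. Take $b_k$ standard normal and add standard normal noise to $x_n$. Then $\kappa$ and $\lambda$ are absolute constants. Estimating $\theta$ is Gaussian linear regression, whose minimax error has order $\sqrt{n/N}$ for $N\ge n\ge 2$ (Wainwright, 2019, Chapter 15).

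We now turn to the forward problem of Chan and Kaw. Here perturbing the right-hand sides also supplies the rank condition.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ and $0<h\le1\le R$. Let $x_k$ be the lexicographically smallest optimal solution of*

$$\underset{x}{\text{minimize}}\ \ c_k^\top x\qquad\text{subject to}\qquad Ax\ge\mu_k+\xi_k .$$

*The unobserved $c_k$ and the observed $\mu_k$ are arbitrary and may depend on the past. The observed $\xi_k$ is uniform on $[-h,h]^m$, independently of them and of the past. Suppose that:*

1. *$\|A\|\le R$ and $\|\mu_k\|_\infty\le R$, and for every value of $\xi_k$ the solution exists and has norm at most $R$;*
2. *the noise $\varepsilon_k$ is independent of the past and of $(c_k,\mu_k,\xi_k)$, has mean zero and known covariance, and is $R$-sub-Gaussian in every direction.*

*If $\frac1N\sum_k\mathbb P_k(\text{row }i\text{ is active})\ge p$ almost surely, then Assumptions 1–5 hold for row $i$ with*

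$$\kappa=\frac{3R^2}{h},\qquad\lambda=\frac{p^4h^2}{100\,mR^2}.$$

*Consequently, all such rows can be recovered to accuracy $\eta$, with probability $1-\delta$, using a sample size and running time polynomial in $n,m,R,1/h,1/p,1/\eta$ and $\log(1/\delta)$.*

**Remark 2.** Some condition on activity is necessary, since a row whose surplus is bounded away from zero can be altered without changing any decision. The model resembles smoothed analysis (Spielman and Teng, 2004), except that the perturbation is observed.

**Proof.** Absorb the other rows and their right-hand sides into $X_k$. Assumptions 1–4 follow directly, since $s_k\le3R^2$ and $|u_k|\le3/h$.

For Assumption 5, condition on the past and on $(c_k,\mu_k)$. Let $x(b)$ be the solution for $b$ in the box $\mathcal B=\mu_k+[-h,h]^m$, and let $Z(b)=q^\top x(b)$. Replacing $b$ by $b+2tAq$ translates the feasible set by $2tq$, so $Z(b+2tAq)=Z(b)+2t$. For $t>0$, this translation preserves volume and maps
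$$\{b\in\mathcal B: Z(b)>-t,\ b+2tAq\in\mathcal B\}\quad\text{into}\quad\{b\in\mathcal B:Z(b)>t\}.$$
Therefore

$$\mathbb P(|Z|<t)\le\mathbb P(b+2tAq\notin\mathcal B)\le t\|Aq\|_1/h\le t\sqrt m\,R/h .$$

The same bound holds given only the past. Let $p_k=\mathbb P_k(\text{row }i\text{ is active})$ and $t=p_kh/(4\sqrt mR)$. By a union bound, with conditional probability at least $p_k/2$ the row is active, $|Z|\ge t$, and $|\xi_{ki}|\le h(1-p_k/4)$. On this event $v_k\ge3p_k/8$. Hence

$$\mathbb E_k[v_k\chi_k(q^\top x_k)^2]\ge\frac{p_k}2\cdot\frac{3p_k}8\cdot t^2=\frac{3p_k^4h^2}{256\,mR^2}.$$

Averaging over $k$ and using Jensen's inequality gives the stated $\lambda$. Finally, apply Theorem 1 and Remark 1 to each row with failure probability $\delta/m$. ∎

#### 2.1.1. Unknown distributions

The density in Assumption 1 need not be known if the rounds are identically distributed. After rescaling the constraint and shifting $\mu_k$, suppose that $[-1,1]\subseteq J$. Suppose also that, for a known $\rho>0$, the distribution of $\xi_k$ dominates $\rho$ times the uniform distribution on $[-1,1]$.

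Split $[-1,1]$ into $M=\lfloor\rho N/L\rfloor$ equal cells and keep the first observation whose $\xi_k$ falls in each cell. Then solve NLO-CL on the retained observations, using the weights for the uniform distribution.

**Theorem 3.** *Let the tuples $(f_k,X_k,\mu_k,\varepsilon_k)$ be i.i.d., and let the $\xi_k$ be i.i.d. and independent of them. Let Assumptions 2 and 3 hold. For each $t\in[-1,1]$, suppose that Assumption 4 holds and $\mathbb E[\chi_kx_kx_k^\top]\succeq\lambda I$ when $\xi_k$ is fixed at $t$. If $M\ge C\kappa^8nL^5/\lambda^2$, then with probability at least $1-2\delta$,*
$$\|\hat a-a^*\|\le C\kappa^4\lambda^{-1}\sqrt{nL/M}.$$

An entirely unknown covariance makes recovery impossible in general (Example 3). An unknown noise *level* can be handled with a side constraint.

**Proposition 1.** *Let Assumptions 1–5 hold with $\kappa,\lambda$ known, except that $\Sigma_k=\sigma^2I$ with $\sigma$ unknown. For a known $R\ge1$, suppose that $\|a^*\|\ge1/R$ and that every $a\in\Omega$ has $\|a\|\le R$ and $a^\top a^*\ge0$. Let $K=C(\kappa R/\lambda)^C$ and $N\ge KnL^5$. Then $O(\kappa^2\sqrt N)$ convex problems yield an estimate with error at most $K\sqrt{nL/N}$, with probability at least $1-2\delta$.*

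The condition $a^\top a^*\ge0$ holds when $\Omega$ prescribes the signs of the coefficients, as in covering and packing problems.

#### 2.1.2. Exact recovery

Without noise, a rough estimate can be turned into the exact row. Define

$$\gamma=\lambda^2/(\sqrt5\,\kappa)^5,\qquad t_0=\gamma^2/(64\kappa^3).$$

Compute $\hat a$ from $N$ observations. Among $N$ further observations, let $S=\{k:\hat a^\top x_k-b_k\le t_0\}$, and solve

$$
\underset{a}{\text{minimize}}\ \ \sum_{k\in S}(a^\top x_k-b_k)\qquad\text{subject to}\qquad a^\top x_k\ge b_k,\quad\forall k\in S. \tag{8}
$$

**Theorem 4.** *Let Assumptions 1–5 hold with i.i.d. rounds and $\varepsilon_k=0$, and let the density of $\xi_k$ be at most $\kappa$. If $N\ge C(\kappa/\lambda)^CnL^5$, then with probability at least $1-2\delta$, the row $a^*$ is the unique optimal solution of (8).*

Problem (8) is the minimum surplus problem of Chan and Kaw (2020, Theorem 1), summed over several observations. The cubic loss selects observations for which that problem returns the true row.

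### 2.2. Numerical example

**Example 1 (NLO-CL).** Minimize $x$ subject to $a^*x\ge b$ and $x\ge1$, where $a^*=1$ and $b=1+\xi$, with $\xi$ uniform on $[-1,1]$. The decision is $x=\max\{1,b\}$, so the row is active half of the time.

Even without noise, least squares converges to $\mathbb E[xb]/\mathbb E[x^2]=17/20$. With normal noise, the constraints $a\hat x_k\ge b_k$ eventually become inconsistent, because $b_k>0$ while $\hat x_k$ takes both signs.

In contrast, both coefficients in (5) equal $\frac34\int_0^1(1-\xi^2)(1+\xi)^2\,d\xi=\frac{39}{40}$. At every known noise level,

$$\mathbb EF(a)=\tfrac{39}{40}\,a\,(a-1)^2 .$$

This function is unbounded below. The Hessian constraint restricts it to $a\ge2/3$, where its minimizer is the true value $a=1$.

## 3. Robust linear optimization with interval or cardinality constrained uncertainty

A robust constraint has the form $w(x)\ge b_k$, where $w(x)=\min_{\tilde a\in U}\tilde a^\top x$ is concave. For both uncertainty sets studied by Chan and Kaw, $w(x)=\theta^{*\top}\phi(x)$ for a known feature map $\phi$.

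Under interval uncertainty (Ben-Tal and Nemirovski, 2000),
$$w(x)=a^\top x-\sum_j\alpha_j|x_j|,$$
where $j$ ranges over the uncertain coefficients. We take $\theta^*=(a,\alpha)$ and $\phi(x)=(x,(-|x_j|)_j)$.

Under cardinality constrained uncertainty with known $\alpha$ and unknown budget $\Gamma$ (Bertsimas and Sim, 2004), let $y_l(x)$ be the $l$-th largest of the numbers $\alpha_j|x_j|$. Then
$$w(x)=a^\top x-\sum_l\omega_l\,y_l(x),\qquad\omega_l=\min\{1,(\Gamma-l+1)_+\}.$$
We take $\theta^*=(a,\omega)$ and $\phi(x)=(x,-y(x))$. The budget is $\Gamma=\sum_l\omega_l$.

**Theorem 5.** *Let $w=\theta^{*\top}\phi$ be concave. Then Theorems 1, 3 and 4 hold for $\theta^*$, where $\phi(x_k)$ replaces $x_k$ in the models and in Assumptions 3–5, and $n$ is the dimension of $\phi$.*

**Proof.** By Lemma 1, the feature vector equals $\phi(x^\circ)$ for $b\le\tau=\theta^{*\top}\phi(x^\circ)$, and $\theta^{*\top}\phi(x_k(b))=b$ for $b\ge\tau$. Lemma 2 and the three theorems use no other property of the forward problem. ∎

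Thus the nominal row and the uncertainty parameters are recovered together. Assumption 5 must be checked for the features. For instance, if $x_j$ is always nonnegative, then only $a_j-\alpha_j$ affects the decisions in the interval model, and the duplicate feature should be removed.

Assumption 3 now concerns noise in the features, and it holds trivially for exact decisions. In the interval model, it also holds under independent symmetric noise of known covariance when the signs of $x_k$ are known: replace $|x_{kj}|$ by $\operatorname{sgn}(x_{kj})\hat x_{kj}$. We do not obtain a guarantee for noisy decisions in the cardinality constrained model.

## 4. Robust linear optimization with ellipsoidal uncertainty

For an ellipsoid with unknown center $a$ and unknown shape $Q\succeq0$, we have $w(x)=a^\top x-\sqrt{x^\top Qx}$. This is not linear in the parameters, but it is the smaller root in $b$ of

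$$b^2-2b\,a^\top x+x^\top(aa^\top-Q)x. \tag{9}$$

We treat every concave $w$ with a description of this kind. Fix a degree $D$ and a vector $\phi(x,b)$ of distinct monomials of total degree at most $D$ and degree less than $D$ in $b$. Let
$$g_\theta(x,b)=(-b)^D+\theta^\top\phi(x,b),$$
and suppose that $w(x)$ is the smallest real root of $g_{\theta^*}(x,\cdot)$.

Let the noise be $N(0,\Sigma)$, independent of everything else, with $\Sigma$ known. The operator $\mathcal D=\exp(-\frac12\sum_{j,l}\Sigma_{jl}\partial_{x_j}\partial_{x_l})$ acts on polynomials as a finite sum. It satisfies $\mathbb E(\mathcal DP)(x+\varepsilon)=P(x)$, because averaging over the noise is the inverse exponential. Define

$$\ell_k(\theta)=\Big[\mathcal D\big(\tfrac13u_k\,g_\theta^3-v_k\,g_\theta^2\,\partial_bg_\theta\big)\Big](\hat x_k,b_k).$$

This loss is cubic in $\theta$, so the corresponding model (4) is convex. It has polynomial size for fixed $D$.

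**Theorem 6.** *Let the rounds be i.i.d. and let Assumptions 1 and 2 hold. Suppose that $u_k,v_k,b_k$ and the coordinates of $x_k,\varepsilon_k$ are $\kappa$-sub-Gaussian, and that*
$$G:=\mathbb E\big[v_k\chi_k\,|\partial_bg_{\theta^*}|\,\phi\phi^\top\big]\succeq\lambda I,$$
*where the functions are evaluated at $(x_k,b_k)$. Let $V=(2n\kappa(1+\|\theta^*\|))^{C_D}$, with $C_D$ depending only on $D$. If $N\ge2V/(\delta\lambda^2)$, then with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|\le\frac3\lambda\sqrt{\frac{2V}{\delta N}} .$$

**Remark 3.** The coefficients of (9) give $a$ and then $Q$, so both are estimated at rate $N^{-1/2}$. The theorem also covers an uncertainty set with $D$ scenarios, for which it recovers the coefficients of $\prod_{l\le D}(a_l^\top x-b)$.

**Proof.** Write $g=g_{\theta^*}$, $\Delta=d^\top\phi$ and

$$\Psi=\tfrac13\big((g+\Delta)^3-\Delta^3\big)=g\big(\tfrac13g^2+g\Delta+\Delta^2\big).$$

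After averaging over the noise, $\ell(\theta^*+d)$ equals $u\Psi-v\,\partial_b\Psi$ plus a homogeneous cubic in $d$.

Fix the state. By Lemma 1, $\Psi(x(b),b)$ equals $\Psi(x^\circ,b)$ for $b<\tau$ and zero for $b\ge\tau$. It is continuous in $b$ because $g(x^\circ,\tau)=0$. Identity (2) therefore gives $\mathbb E[u\Psi]=\mathbb E[v(1-\chi)\partial_b\Psi]$. Since $g=0$ at active decisions,

$$\mathbb E[u\Psi-v\,\partial_b\Psi]=-\mathbb E[v\chi\,\partial_b\Psi]=-\mathbb E[v\chi\,(\partial_bg)\,\Delta^2].$$

The polynomial $g(x,\cdot)$ is positive to the left of its smallest real root, so $\partial_bg\le0$ at active decisions. Hence $\mathbb E\nabla\ell(\theta^*)=0$ and $\mathbb E\nabla^2\ell(\theta^*)=2G$.

The entries of these derivatives are polynomials of degree at most $3D+1$ in $(\hat x,b,u,v)$. For fixed $D$, the number of entries, the number of terms and the coefficients are polynomially bounded in $n$, $\kappa$ and $\|\theta^*\|$. Thus the gradient and the Hessian have mean squared Euclidean and Frobenius norms at most $V$.

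By Chebyshev's inequality, with probability at least $1-\delta$ both sample averages are within $\sqrt{2V/(\delta N)}\le\lambda$ of their means. Lemma 3 completes the proof. ∎

## 5. Conclusion

Independent variation in a right-hand side reduces the recovery of that constraint to one convex problem, at the statistical rate of linear regression. This holds for noisy decisions and for nonlinear convex forward problems, and it requires no model of the objective. Once the constraints are estimated, methods for imputing an objective over a known feasible set can be applied to them.

Our results do not recover rows whose right-hand sides never vary, although such rows may be present. They also rely on convexity: with integer decisions, a tightened constraint can change the solution without becoming active, and Lemma 1 fails. We leave both cases open.

## Appendix A. Proofs and supplementary lemmas

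We use the matrix Freedman inequality (Tropp, 2011). Let $Y_k$ be symmetric $j\times j$ martingale differences with $\|Y_k\|\le B$ and $\|\sum_k\mathbb E_kY_k^2\|\le W$. Then
$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2j\exp\Big(-\frac{t^2/2}{W+Bt/3}\Big).$$

**Lemma 4.** *Let $Z_k$ be adapted symmetric $j\times j$ matrices with $\|\mathbb E_kZ_k^2\|\le V$ and $\mathbb P_k(\|Z_k\|>B)\le e^{-L}$. With probability at least $1-(N+2j)e^{-L}$,*
$$\Big\|\frac1N\sum_k(Z_k-\mathbb E_kZ_k)\Big\|\le3\sqrt{VL/N}+2BL/N .$$

**Proof.** Let $Z_k'=Z_k\mathbf 1\{\|Z_k\|\le B\}$. With probability at least $1-Ne^{-L}$, we have $Z_k'=Z_k$ for all $k$. By the Cauchy–Schwarz inequality,
$$|q^\top\mathbb E_k(Z_k-Z_k')q|\le\sqrt{Ve^{-L}}\le\sqrt{V/N}.$$

The differences $Y_k=Z_k'-\mathbb E_kZ_k'$ satisfy $\|Y_k\|\le2B$ and $\mathbb E_kY_k^2\preceq\mathbb E_kZ_k^2$. Freedman's inequality gives $\|\sum_kY_k\|\le\sqrt{2NVL}+\frac43BL$, except with probability $2je^{-L}$. Adding the bounds proves the lemma. ∎

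**Proof of Theorem 3.** Each cell is empty with probability at most $e^{-\rho N/M}\le e^{-L}$, so all cells are occupied with probability at least $1-\delta$. Condition on all the $\xi_k$, and let $t_1,\dots,t_M$ be the retained values. The retained observations are then independent.

Let $G(t)$ denote $\mathbb E[\chi xx^\top]$ at $\xi=t$. Use (6), together with the third-moment term from the proof of Lemma 2. In direction $q$, the linear and quadratic coefficients of the expected loss at $\xi=t$ are
$$\mathbb E[u\psi_1-v\psi_1'](t)\qquad\text{and}\qquad v(t)\,q^\top G(t)q+\mathbb E[u\psi_2-v\psi_2'](t),$$
where $s(t)=(\tau-\mu-t)_+$ and
$$\psi_1=s^2\,q^\top x^\circ+(a^{*\top}\varepsilon)^2q^\top\varepsilon,\qquad\psi_2=s\,(q^\top x^\circ)^2+(a^{*\top}\varepsilon)(q^\top\varepsilon)^2 .$$

By (2), each function $u\psi_i-v\psi_i'$ integrates to zero over $[-1,1]$. Its average over one point from each cell is therefore at most its total variation divided by $M$, in absolute value.

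The function $s$ is nonincreasing. Either it vanishes on $[-1,1]$, or $x^\circ$ is the decision at $\xi=-1$. The total variation is thus bounded by a constant times a sum of products of at most three of $s(-1)$, $|q^\top x(\mu-1)|$, $|a^{*\top}\varepsilon|$ and $|q^\top\varepsilon|$. By Assumption 4 at $\xi=-1$, its expectation is at most $C\kappa^3$. Similarly, $\frac1M\sum_jv(t_j)\ge1-3/M$. It follows that

$$\|\mathbb E\nabla F(a^*)\|\le C\kappa^3/M,\qquad\mathbb E\nabla^2F(a^*)\succeq(2\lambda-C\kappa^3/M)I\succeq\tfrac32\lambda I .$$

The argument for (7) bounds the deviations from these means by $C\kappa^4\sqrt{nL/M}\le\lambda/2$, except with probability $\delta$. Lemma 3 now applies. ∎

**Proof of Proposition 1.** Let $\eta=\sqrt{nL/N}$. In this proof, $K$ denotes bounds of the form $C(\kappa R/\lambda)^C$ that may change from line to line. Let $F_t$ be the loss computed with $tI$ in place of $\Sigma_k$. Then

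$$F_t(a)=F(a)-(t-\sigma^2)P(a)\|a\|^2,\qquad P(a)=\frac1N\sum_k\big(v_k+u_kr_k(a)\big).$$

Identity (2) with $\psi=s$ gives $\mathbb E_k[v_k+u_kr_k(a^*)]=\mathbb E_k[v_k\chi_k]$. The average of these quantities is at least $\gamma$, by Assumption 5, the Cauchy–Schwarz inequality and $\mathbb E_k[v_k(q^\top x_k)^4]\le(\sqrt5\kappa)^5$.

Apply Lemma 4, as in Theorem 1, to the summands of $F(a^*)$, $P(a^*)$ and $\nabla P$. Together with (7), this gives, with probability at least $1-2\delta$,

$$|F(a^*)|+\|\nabla F(a^*)\|\le K\eta,\quad\nabla^2F(a^*)\succeq\lambda I,\quad\gamma/2\le P(a^*)\le K,\quad\|\nabla P\|\le K .$$

Hence the value, gradient and Hessian of $F_t$ at $a^*$ differ from those of $F$ by at most $K|t-\sigma^2|$.

Define $B_t(a,z)=F_t(z)+\frac13\nabla F_t(z)^\top(a-z)$. The cubic terms in $z$ cancel, so $B_t$ is affine in $a$ and quadratic in $z$. *Accept* $t$ if some $a\in\Omega$ has $P(a)\ge\gamma/2$ and $B_t(a,z)\ge-K_0\eta$ for all $z$. The last condition is a linear matrix inequality in $a$. Let $\hat t$ be the largest accepted multiple of $\eta$ in $[0,2\kappa^2]$, an interval that contains $\sigma^2$.

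If $|t-\sigma^2|\le\eta$, then $\nabla^2F_t(a^*)\succeq\frac\lambda2I$, and for all $d$,
$$B_t(a^*,a^*+d)=F_t(a^*)+\tfrac23\nabla F_t(a^*)^\top d+\tfrac16d^\top\nabla^2F_t(a^*)d\ge-K\eta .$$
Take $K_0$ to be this last $K$. Then every such $t$ is accepted, so $\hat t\ge\sigma^2-\eta$.

Conversely, suppose $t>\sigma^2$ is accepted with witness $a$. Setting $z=a^*$ gives
$$-K_0\eta\le F(a^*)+\tfrac13\nabla F(a^*)^\top(a-a^*)-\tfrac13(t-\sigma^2)\big(P(a)\|a^*\|^2+2P(a^*)\,a^\top a^*\big).$$
The last factor is at least $\gamma/(2R^2)$, so $t-\sigma^2\le K\eta$.

Thus $|\hat t-\sigma^2|\le K\eta$. Applying Lemma 3 to $F_{\hat t}$, with $\lambda/2$ in place of $\lambda$, proves the result. ∎

**Proof of Theorem 4.** For every $q$, the Cauchy–Schwarz inequality gives
$$\lambda^2\le\big(\mathbb E[v\chi(q^\top x)^2]\big)^2\le\mathbb E[\chi|q^\top x|]\;\mathbb E[v^2|q^\top x|^3],$$
so $\mathbb E[\chi|q^\top x|]\ge\gamma$. Condition on a first sample for which Theorem 1 holds. We claim that the second sample satisfies the following with probability at least $1-\delta$:

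1. $\sum_k(q^\top x_k)^2\le3\kappa^2N$ for all $q$;
2. $\sum_k\chi_k|q^\top x_k|\ge\gamma N/2$ for all $q$;
3. $|(\hat a-a^*)^\top x_k|\le t_0$ for all $k$;
4. at most $3\kappa t_0N$ observations have $0<s_k\le2t_0$.

Property 1 is Lemma 4 applied to $x_kx_k^\top$.

For property 2, take a $\gamma/(8\kappa)$-net of the unit sphere with at most $(24\kappa/\gamma)^n$ points. By Hoeffding's inequality for sub-Gaussian variables, the sum is at least $3\gamma N/4$ at a given net point, except with probability $2e^{-N\gamma^2/(C\kappa^2)}$. By property 1, the sum is $2\kappa N$-Lipschitz in $q$, which extends the bound to the sphere.

For property 3, Markov's inequality gives $|(\hat a-a^*)^\top x_k|\le e\kappa\sqrt L\,\|\hat a-a^*\|$, except with probability $e^{-L}$. This is at most $t_0$ by Theorem 1 and the choice of $N$.

For property 4, Lemma 1 shows that $0<s_k\le2t_0$ requires $b_k\in[\tau-2t_0,\tau)$. This has probability at most $2\kappa t_0$, so Hoeffding's inequality bounds the failure probability by $e^{-2N\kappa^2t_0^2}$.

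For the stated $N$, all these failure probabilities sum to at most $8Ne^{-L}=\delta$.

By property 3, $S$ contains every active observation, and its other members, which form a set $S'$, have $0<s_k\le2t_0$. Properties 1 and 4 give
$$\sum_{k\in S'}|q^\top x_k|\le\sqrt{3\kappa t_0N\cdot3\kappa^2N}=3\gamma N/8 .$$

The row $a^*$ is feasible for (8). If $a^*+d$ is also feasible, then $d^\top x_k\ge0$ at every active observation. Its objective value exceeds that of $a^*$ by
$$\sum_{k\in S}d^\top x_k\ge\sum_k\chi_k|d^\top x_k|-\sum_{k\in S'}|d^\top x_k|\ge\gamma N\|d\|/8,$$
which is positive for $d\ne0$. ∎

## Appendix B. Examples with Assumptions 1 and 3 violated

**Example 2 (dependent right-hand side).** Let $z_k$ be standard normal, $X_k=\{z_k\}$, $b_k=\min\{z_k,2z_k\}$ and $\varepsilon_k=0$. The rows $a^*=1$ and $a^*=2$ are both always satisfied, and each is active with probability $1/2$. They generate identical data. Variation in the right-hand side therefore does not suffice without independence.

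**Example 3 (unknown covariance).** Let $b_k$ and $z_k$ be independent standard normal variables, and let $|\theta|\le1$. Minimize $x_1$ subject to $x_1+\theta x_2\ge b_k$ and $x_2=z_k$. With $y=(-\theta,1)$, the decision is $(b_k,0)+z_ky$, and Assumption 5 holds.

If the noise is $N(0,3I-yy^\top)$, then $\hat x_k$ given $b_k$ is $N((b_k,0),3I)$ for every $\theta$. Hence the row cannot be identified when the covariance is unrestricted. This is the classical obstruction for errors in variables (Reiersøl, 1950).
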